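# The Price in SLOPE of Robustness to Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** SLOPE, introduced by Miao, Zhao and Kang, is the derivative of a target estimand under an exponential tilt away from conditional exchangeability. We ask how small it can be for an estimand that must also resist outliers, and we find the exact trade-off. Consider all continuous, translation equivariant functionals of the outcome distribution whose SLOPE is at most $L$ times that of the mean in every conditionally Gaussian design with variance ratio at most $\kappa$, where $1\le L\le\kappa$. Among them, one explicit mixture of a trimmed mean and the median has the smallest maximum bias. This holds simultaneously for every contamination level below $1/2$ and every symmetric unimodal density with a finite mean. Under symmetric contamination of a normal distribution, a mixture of at most two trimmed means has the smallest maximum asymptotic variance. Huber's two minimax solutions reappear when the constraint is loose enough. As a consequence, a breakdown point $b$ costs exactly a factor $\kappa/\{2b+\kappa(1-2b)\}$ in worst-case SLOPE. The results for $\kappa=\infty$ also hold under the marginal sensitivity model with unrestricted designs.

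## 1 Introduction

### 1.1 Background and Overview

In a generalization study, an outcome $O$ and covariates $X$ are observed in a source population $P$, but only $X$ is observed in the target population $Q$. Conditional exchangeability identifies the target distribution as $Q^0_{O,X}=P_{O\mid X}\times Q_X$. To measure how much an estimand $\psi$ relies on this assumption, Miao et al. (2025) reweight $P_{O\mid X}$ by $\exp(\gamma O)$, obtain a distribution $Q^\gamma_{O,X}$, and define

$$
\mathrm{SLOPE}(Q^0_{O,X},\psi)=\lim_{\gamma\to0}\frac{\psi(Q^\gamma_{O,X})-\psi(Q^0_{O,X})}{\gamma}.
$$

They suggest choosing an estimand with a small SLOPE, and they compare the mean with the median in conditionally Gaussian designs. Either one can win, depending on the design.

The classical reason to leave the mean is a different one, namely outliers. Since SLOPE was modeled on the influence function of Hampel (1974), it is natural to ask whether the two kinds of robustness are compatible. *How much SLOPE must be paid for protection against outliers, and which estimand buys the most protection at a given price?*

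An estimand is often fixed before the outcome distribution is known, so we measure the price in the worst case. We allow SLOPE to be at most $L$ times the SLOPE of the mean in every Gaussian design whose conditional variances differ by a factor of at most $\kappa$. This budget determines two numbers,

$$
c=\frac{L-1}{\kappa-1},\qquad \beta=\frac{L-1+c}{2L}.\tag{1}
$$

Let $T_\alpha$ be the mean after trimming a fraction $\alpha$ from each tail, with $T_{1/2}$ the median. The optimal estimands have the form

$$
\psi_{L,\alpha}=(1-c)\,T_\beta+c\,T_\alpha .\tag{2}
$$

For maximum bias at a symmetric unimodal density, the best choice is always $\alpha=1/2$ (Theorem 2). For maximum variance under symmetric contamination of the normal distribution, $\alpha$ solves one scalar equation in the range where the budget binds (Theorem 3).

The competitors in both theorems are all continuous, translation equivariant functionals of the outcome distribution. They need not be M- or L-estimands, and they need not have an influence function. Trimming alone is not enough: when $1<L<\kappa<\infty$, no trimmed mean attains the optimal bias curve at the normal distribution.

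### 1.2 Prior Works

Huber (1964) solved both minimax problems without a constraint. The median minimizes the maximum bias, and his M-estimator minimizes the maximum variance. Jaeckel (1971) showed that a trimmed mean also solves the variance problem. Our lower bounds adapt two of Huber's constructions: splicing a density with its translate, and attaching exponential tails to a normal center. Martin and Zamar (1993) minimized the maximum bias of M-estimators under an efficiency constraint. Bickel and Lehmann (1975) singled out trimmed means and related weighted quantiles because their efficiency relative to the mean is bounded below. Our criterion is the analogue of theirs for SLOPE.

The closest trade-off that we know is due to Lai and Bayraktar (2020). They balance gross-error sensitivity against sensitivity to small displacements of the data, which generalizes Hampel's local-shift sensitivity. Their problem is infinitesimal, is posed at one model distribution, and is restricted to M-estimators. Our results cover finite contamination and general functionals, under a constraint imposed across designs. Jaffe et al. (2026) study the Pareto frontier between variance and a transport-based sensitivity. Nietert et al. (2023) and Pittas and Pensia (2024) give error bounds under simultaneous outliers and Wasserstein perturbations, and the former use the Wasserstein stability of trimming.

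Finally, Namkoong (2026) and Cheng et al. (2026) compute the local sensitivity of a given estimand over classes of transports and tilts. We instead optimize over the estimand.

### 1.3 Organization of Paper and Notation

Section 2 gives the setup and Section 3 the main results. Section 4 treats dominance and non-Gaussian designs. Section 5 covers the marginal sensitivity model, and Section 6 concludes. All proofs are in the Appendix.

Let $\mathcal P$ be the set of distributions on $\mathbb R$ with a finite mean. We use the same letter for a distribution and its c.d.f. For $F\in\mathcal P$, let $q_F$ be its left-continuous quantile function and $F+d$ its translate by $d$. Let $W_1(F,G)=\int_0^1|q_G-q_F|$. Let $\mathcal C\subset\mathcal P$ contain the distributions with continuous $q_F$, that is, those whose support is an interval. For $\alpha<1/2$, put

$$
T_\alpha(F)=\frac1{1-2\alpha}\int_\alpha^{1-\alpha}q_F(u)\,du,
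$$

and put $T_{1/2}(F)=q_F(1/2)$. Thus $T_0$ is the mean. The standard normal c.d.f. and density are $\Phi$ and $\varphi$.

## 2 Setup

### 2.1 Designs and the Sensitivity Model

A *design* is a joint distribution $Q^0_{O,X}=P_{O\mid X}\times Q_X$. Its tilt $Q^\gamma_{O,X}$ keeps $Q_X$ and satisfies $dQ^\gamma_{O\mid X}\propto e^{\gamma O}dP_{O\mid X}$. We write $Q_O^\gamma$ for the outcome marginal.

For $1<\kappa\le\infty$, let $\mathcal G_\kappa$ be the set of designs in which $X$ takes finitely many values and

$$
P_{O\mid X=x}=N\{\mu(x),\sigma^2(x)\},\qquad \sigma^2(x)>0,\qquad \frac{\max_x\sigma^2(x)}{\min_x\sigma^2(x)}\le\kappa .
$$

Tilting replaces $\mu(x)$ by $\mu(x)+\gamma\sigma^2(x)$ and keeps the variances. Hence $\mathcal G_\kappa$ is closed under tilting, and the mean moves by exactly $\gamma\,\mathrm E_{Q_X}\{\sigma^2(X)\}$.

### 2.2 Location Estimands and Relative SLOPE

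**Definition 1 (Location Estimand).** A map $\psi:\mathcal P\to\mathbb R$ is a location estimand if

(i) $\psi(F+d)=\psi(F)+d$ for all $F$ and $d$, and

(ii) $\psi(F_n)\to\psi(F)$ whenever $F\in\mathcal C$ and $W_1(F_n,F)\to0$.

Examples include every $T_\alpha$, the Hodges–Lehmann pseudomedian, and every weakly continuous, translation equivariant functional. Part (ii) excludes functionals that follow one rule on Gaussian mixtures and an unrelated rule elsewhere.

**Definition 2 (Relative SLOPE).** The relative SLOPE of a location estimand is

$$
R_\kappa(\psi)=\sup_{Q^0_{O,X}\in\mathcal G_\kappa}\ \limsup_{\gamma\to0}\ \frac{|\psi(Q^\gamma_O)-\psi(Q^0_O)|}{|\gamma|\,\mathrm E_{Q_X}\{\sigma^2(X)\}} .
$$

When SLOPE exists, this is the largest ratio of its magnitude to the SLOPE of the mean. In a homoskedastic design the tilt is a translation, so $R_\kappa(\psi)\ge1$.

Throughout, a *budget* is a finite number $L\in[1,\kappa]$. The constants $c$ and $\beta$ are those in (1), with $c=0$ if $\kappa=\infty$. They satisfy

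$$
L(1-2\beta)+c=1,\qquad\text{and}\qquad c\kappa=2\beta L\ \text{ if }\kappa<\infty. \tag{3}
$$

As $L$ increases from $1$ to $\kappa$, $\beta$ increases continuously from $0$ to $1/2$.

### 2.3 Measures of Robustness to Outliers

The *maximum bias* of $\psi$ at $F$ under contamination level $\varepsilon$ is

$$
B(\psi,F,\varepsilon)=\sup_{H\in\mathcal P}\big|\psi\{(1-\varepsilon)F+\varepsilon H\}-\psi(F)\big| .
$$

The *breakdown point* at $F$ is $\sup\{\varepsilon\in[0,1/2):B(\psi,F,\varepsilon)<\infty\}$.

To define asymptotic variance without assuming differentiability, put

$$
V(\psi,G)=\sup_S\ \limsup_{t\to0}\ \frac{\{\psi(G_t)-\psi(G)\}^2}{t^2},\qquad dG_t=(1+tS)\,dG .
$$

The supremum is over bounded $S$ with $\int S\,dG=0$ and $\int S^2dG\le1$. If $\psi$ is pathwise differentiable with influence function $\mathrm{IF}$, then $V(\psi,G)=\int\mathrm{IF}^2dG$, the usual nonparametric variance bound (van der Vaart, 1998, Chapter 25). The *maximum variance* is

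$$
\bar V(\psi,\varepsilon)=\sup\big[V\{\psi,(1-\varepsilon)\Phi+\varepsilon H\}:H\in\mathcal P\text{ symmetric about }0\big].
$$

## 3 Optimal Estimands Under a SLOPE Budget

### 3.1 Basic Properties of a Budget

A budget restricts only derivatives, and only at Gaussian mixtures. Our first result turns it into a global inequality.

**Theorem 1 (From SLOPE to Quantile Displacements).** *Let $L$ be a budget.*

*(i) Let $\psi$ be a location estimand with $R_\kappa(\psi)\le L$. If $F,G\in\mathcal C$ and $\Delta=q_G-q_F$ is bounded and nonnegative, then*

$$
\psi(G)-\psi(F)\le L\int_0^1\Delta(u)\,du+c\,\sup_u\Delta(u). \tag{4}
$$

*(ii) For every $\alpha\in[0,1/2]$, the estimand $\psi_{L,\alpha}$ in (2) satisfies $R_\kappa(\psi_{L,\alpha})\le L$.*

The reason is that a tilt moves each stratum at a speed equal to its variance. With many narrow strata, tilts approximate any displacement of the quantiles whose speeds differ by a factor of at most $\kappa$.

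In words, (4) lets an estimand weight the quantiles with density at most $L$, and gives it an extra weight $c$ to place anywhere. The next two subsections determine where that weight should go.

### 3.2 Minimax Bias

**Theorem 2 (Minimax Bias Under a Budget).** *Let $L$ be a budget and let $\psi$ be a location estimand with $R_\kappa(\psi)\le L$. Let $0<\varepsilon<1/2$.*

*(i) Suppose $\varepsilon\le\beta$, and $F\in\mathcal P$ has a density that is symmetric about zero and nonincreasing on $(0,\infty)$. Then*

$$
B(\psi,F,\varepsilon)\ \ge\ B(\psi_{L,1/2},F,\varepsilon)
= L\int_\beta^{1-\beta}q_F\Big(\frac u{1-\varepsilon}\Big)du+c\,q_F\Big(\frac1{2(1-\varepsilon)}\Big). \tag{5}
$$

*(ii) If $\varepsilon>\beta$, then $B(\psi,F,\varepsilon)=\infty$ for every $F\in\mathcal P$.*

The estimand $\psi_{L,1/2}$ depends on neither $F$ nor $\varepsilon$, so it minimizes the entire bias curve. It is the mean at $L=1$ and a trimmed mean at $\kappa=\infty$. At $L=\kappa$ it is the median, and (5) is Huber's bound.

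**Corollary 1 (Price of a Breakdown Point).** *(i) If a location estimand has breakdown point $b$ at some $F\in\mathcal P$, then*

$$
R_\kappa(\psi)\ \ge\ \frac{\kappa}{2b+\kappa(1-2b)},
$$

*where the bound reads $1/(1-2b)$ if $\kappa=\infty$. Equality holds for $T_b$.*

*(ii) Suppose $1<L<\kappa<\infty$, $F=\Phi$ and $0<\varepsilon\le\beta$. Then every $T_\alpha$ within the budget has maximum bias strictly larger than (5).*

Thus the median has relative SLOPE exactly $\kappa$, and no location estimand with breakdown point $1/2$ does better. A breakdown point of $1/4$ costs at most a factor of two for any $\kappa$.

Table 1 gives an example. Raising the budget from $1.6$ to $4$ lowers the maximum bias by less than 7%.

**Table 1.** The frontier (5) for $\kappa=4$, $F=\Phi$ and $\varepsilon=0.05$.

| Budget $L$ | Breakdown point $\beta$ | Weight $c$ on the median | Least maximum bias |
|---|---|---|---|
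| 1 | 0 | 0 | $\infty$ |
| 1.18 | 0.10 | 0.06 | 0.087 |
| 1.60 | 0.25 | 0.20 | 0.071 |
| 4 | 0.50 | 1 | 0.066 |

### 3.3 Minimax Variance

Fix $\varepsilon\in(0,1)$. For $x\ge0$, define

$$
p(x)=\frac\varepsilon2+(1-\varepsilon)\{1-\Phi(x)\},\qquad m(x)=x\,p(x)-(1-\varepsilon)\varphi(x).
$$

The function $p$ decreases from $1/2$ to $\varepsilon/2$. Since $m(0)<0$ and $m'=p$, the function $m$ has a unique root $k_H$. This is Huber's tuning constant, and $\beta_H=p(k_H)$ is the unconstrained minimax trimming level.

**Theorem 3 (Minimax Variance Under a Budget).** *Let $L$ be a budget. Consider minimizing $\bar V(\psi,\varepsilon)$ over location estimands with $R_\kappa(\psi)\le L$.*

*(i) If $\beta\le\varepsilon/2$, every such estimand has $\bar V(\psi,\varepsilon)=\infty$.*

*(ii) Suppose $\varepsilon/2<\beta<\beta_H$, and let $k$ solve $p(k)=\beta$. If $\kappa=\infty$, then $T_\beta$ is a minimizer. If $\kappa<\infty$, the equation*

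$$
L\,m(k)+\frac{c\,m(j)}{1-2p(j)}=0 \tag{6}
$$

*has a unique root $j\in(0,k_H)$, and $\psi_{L,\alpha}$ with $\alpha=p(j)$ is a minimizer.*

*(iii) If $\beta\ge\beta_H$, then $T_{\beta_H}$ is a minimizer.*

In part (ii) with finite $\kappa$, we have $\beta<\beta_H<\alpha$. The budget forces the main component to trim too little, and the free component compensates by trimming more than Huber's solution does.

## 4 Further Insights and Results

### 4.1 No Estimand Has a Uniformly Smaller SLOPE

One might hope to improve on a given estimand in every design at once. This is impossible under any amount of heteroskedasticity.

**Proposition 1 (No Dominance).** *(i) Let $\psi_1,\psi_2$ be location estimands whose SLOPEs exist throughout $\mathcal G_\kappa$. If the SLOPE of $\psi_1$ never exceeds that of $\psi_2$ there, then $\psi_1-\psi_2$ is constant on $\mathcal C$.*

*(ii) Let $\kappa<\infty$ and $\delta>0$. Suppose that at one design in $\mathcal G_\kappa$, a location estimand $\psi$ has SLOPE at most $1-\delta$ times that of the mean. Then $R_\kappa(\psi)\ge1+\delta/\kappa$.*

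### 4.2 Non-Gaussian Designs and Non-Local Violations

The guarantee for the optimal estimands requires neither exact normality nor a small $\gamma$.

**Proposition 2 (Global Guarantee).** *Consider a design with arbitrary $Q_X$. If $\kappa<\infty$, assume the conditional densities are positive and twice continuously differentiable, and that for some $\tau>0$,*

$$
\frac1{\kappa\tau}\le-\frac{\partial^2}{\partial o^2}\log f(o\mid x)\le\frac1\tau\qquad\text{for all }o,x .
$$

*If $\kappa=\infty$, no such condition is needed. Then for every $\alpha\in[0,1/2]$ and every $\gamma$ for which the tilt exists and $Q_O^0,Q_O^\gamma\in\mathcal P$,*

$$
|\psi_{L,\alpha}(Q^\gamma_O)-\psi_{L,\alpha}(Q^0_O)|\le L\,|T_0(Q^\gamma_O)-T_0(Q^0_O)| .
$$

## 5 Extension to the Marginal Sensitivity Model

Miao et al. (2025, Section 6.2) also define SLOPE for the marginal sensitivity model of Tan (2006). Here $\mathcal Q(\gamma)$ contains the distributions $Q_{O\mid X}\times Q_X$ with $e^{-\gamma}\le dQ_{O\mid X}/dP_{O\mid X}\le e^\gamma$. Under continuity conditions, they find that the upper SLOPE of the mean is

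$$
D=\mathrm E_{Q^0_{O,X}}\big|O-\operatorname{med}(O\mid X)\big| .
$$

We use this expression as the benchmark for all designs, and set

$$
R^{\rm MSM}(\psi)=\sup_{Q^0_{O,X}}\ \limsup_{\gamma\downarrow0}\ \sup_{Q\in\mathcal Q(\gamma)}\frac{|\psi(Q_O)-\psi(Q^0_O)|}{\gamma D}.
$$

The outer supremum is over all designs with $Q^0_O\in\mathcal P$ and $D>0$.

**Theorem 4 (Same Frontier Under the Marginal Sensitivity Model).** *Theorems 1–3 with $\kappa=\infty$ remain true when $R_\infty$ is replaced by $R^{\rm MSM}$.*

The two sensitivity models can rank particular designs differently. Once the variance ratio is unrestricted, however, they lead to the same optimal estimands.

## 6 Discussion

For location estimands, resistance to outliers always raises the worst-case SLOPE, and we have determined by exactly how much. The results suggest the following advice.

1. If outliers are not a concern, the mean has the smallest worst-case SLOPE.
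2. If they are, choose a breakdown point $\beta$ and read its price $L$ from Corollary 1. The last part of the way to $\beta=1/2$ is the most expensive.
3. If the conditional variances are believed to lie within a factor $\kappa$, a weight $c$ can be moved from $T_\beta$ to the median at no further cost in worst-case SLOPE.

There are three limitations. First, our criterion is a worst case, so it does not contradict a finding that the median has the smaller SLOPE in one study. Our lower bounds use designs in which $X$ explains almost all of the outcome variation, and we have not found the frontier when that fraction is bounded. Second, Theorem 2(i) assumes a symmetric unimodal center, and Theorem 3 assumes a normal center with symmetric contamination. Third, we treat functionals of the outcome marginal only. Estimands that also use $X$, such as an average of conditional medians, need a model for how outliers are spread across strata.

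# Appendix

Section A proves Theorem 1 and the two propositions. Sections B and C treat bias and variance. Section D treats the marginal sensitivity model.

## A Proofs for the Basic Properties

### A.1 Two Lemmas

The first lemma is standard. We include its proof because no continuity is assumed.

**Lemma 1.** *Let $h$ be a real function on an open interval with $\limsup_{s\to t}\{h(s)-h(t)\}/(s-t)\le0$ at every $t$. Then $h$ is nonincreasing.*

*Proof.* Fix $\eta>0$ and put $h_\eta(t)=h(t)-\eta t$. Every $t$ has a neighborhood in which $h_\eta$ exceeds $h_\eta(t)$ to the left of $t$ and is below it to the right. Given $t_0<t_1$, let $t^*$ be the supremum of the set $\{t\in[t_0,t_1]:h_\eta(t)\le h_\eta(t_0)\}$. The left-hand property shows that $t^*$ belongs to this set. The right-hand property then forces $t^*=t_1$. Let $\eta\downarrow0$. $\square$

**Lemma 2.** *Let $\chi:\mathcal P\to\mathbb R$ satisfy Definition 1(ii). Suppose that*

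$$
\limsup_{\gamma\to0}\frac{\chi(Q_O^\gamma)-\chi(Q_O^0)}{\gamma}\le0
$$

*at every design in $\mathcal G_\kappa$. Let $F,G\in\mathcal C$, and suppose $\Delta=q_G-q_F$ is bounded with $t\le\Delta\le\kappa t$ for some $t>0$. Then $\chi(G)\le\chi(F)$.*

*Proof.* Tilts compose additively in $\gamma$ and stay in $\mathcal G_\kappa$. By Lemma 1, $\gamma\mapsto\chi(Q^\gamma_O)$ is therefore nonincreasing for each design in $\mathcal G_\kappa$.

Divide $(0,1)$ into $n$ equal intervals $I_1,\dots,I_n$, and let $X$ be uniform on $\{1,\dots,n\}$. Put

$$
\mu_n(i)=n\int_{I_i}q_F,\qquad s_n(i)=n\int_{I_i}\Delta,\qquad\sigma_n^2(i)=\frac{s_n(i)}n. \tag{7}
$$

Since $t\le s_n(i)\le\kappa t$, this Gaussian design lies in $\mathcal G_\kappa$. Let $Z$ be an independent standard normal variable. The outcome marginals at $\gamma=0$ and $\gamma=n$ are the laws of

$$
\mu_n(X)+\sigma_n(X)Z\qquad\text{and}\qquad\mu_n(X)+s_n(X)+\sigma_n(X)Z .
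$$

The interval averages of an integrable function converge to it in $L^1$, and $\mathrm E|\sigma_n(X)Z|\le(\sup\Delta/n)^{1/2}$. So these two laws converge in $W_1$ to $F$ and $G$. Passing to the limit in $\chi(Q_O^n)\le\chi(Q_O^0)$ proves the claim. $\square$

### A.2 Proof of Proposition 2

Take $\gamma>0$. The case $\gamma<0$ follows by exchanging the two distributions, because tilting does not change the second derivative of a log density. Let $\Delta=q_{Q_O^\gamma}-q_{Q_O^0}$. We use the fact that a nondecreasing likelihood ratio implies stochastic dominance.

If $\kappa=\infty$, this fact gives $\Delta\ge0$. Since $c=0$, the change in $\psi_{L,\alpha}$ is $L\int_\beta^{1-\beta}\Delta$, which lies between $0$ and $L\int_0^1\Delta$.

Suppose $\kappa<\infty$, and write $\ell=\log f(\cdot\mid x)$. For $a>0$, the log ratio of the tilted conditional density to $f(o-a\mid x)$ has derivative

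$$
\gamma+\ell'(o)-\ell'(o-a)\in\Big[\gamma-\frac a\tau,\ \gamma-\frac a{\kappa\tau}\Big].
$$

Put $t=\gamma\tau$. The derivative is nonnegative for $a=t$ and nonpositive for $a=\kappa t$. After averaging over $X$, $Q_O^\gamma$ lies stochastically between $Q_O^0+t$ and $Q_O^0+\kappa t$. Hence $t\le\Delta\le\kappa t$. By (3),

$$
0\le\psi_{L,\alpha}(Q_O^\gamma)-\psi_{L,\alpha}(Q_O^0)\le L\int_\beta^{1-\beta}\Delta+c\kappa t
=L\Big(\int_\beta^{1-\beta}\Delta+2\beta t\Big)\le L\int_0^1\Delta .
$$

The last integral is the change in the mean. $\square$

### A.3 Proof of Theorem 1

For part (i), the functional $\chi=\psi-LT_0$ satisfies the hypotheses of Lemma 2. Take any $t>\sup\Delta/(\kappa-1)$, which means any $t>0$ if $\kappa=\infty$. Then $t\le\Delta+t\le\kappa t$. Applying the lemma to $F$ and $G+t$ gives

$$
\psi(G)+t-\psi(F)\le L\int_0^1\Delta+Lt .
$$

Letting $t\downarrow\sup\Delta/(\kappa-1)$ yields (4).

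Part (ii) is Proposition 2 with $\tau=\min_x\sigma^2(x)$. $\square$

### A.4 Proof of Proposition 1

For part (i), $\chi=\psi_1-\psi_2$ is translation invariant and satisfies the hypotheses of Lemma 2. Let $F,G\in\mathcal C$ have bounded supports. Since $\kappa>1$, the lemma applies to $F$ and $G+d$ for all large $d$. Thus $\chi(G)\le\chi(F)$, and exchanging $F$ and $G$ gives equality. Clipping the quantile function approximates any member of $\mathcal C$ in $W_1$ by such distributions. So $\chi$ is constant on $\mathcal C$.

For part (ii), we may assume that $R=R_\kappa(\psi)$ is finite. At the given design, let $\tau=\min_x\sigma^2(x)$ and $s=\mathrm E_{Q_X}\{\sigma^2(X)\}\ge\tau$. For $\gamma>0$, Section A.2 shows that the quantile displacement from $Q_O^0$ to $Q_O^\gamma$ lies in $[\gamma\tau,\kappa\gamma\tau]$. Hence so does the displacement from $Q_O^\gamma$ to $Q_O^0+(\kappa+1)\gamma\tau$. Lemma 2 applied to $\psi-RT_0$ gives

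$$
\psi(Q_O^0)+(\kappa+1)\gamma\tau-\psi(Q_O^\gamma)\le R\{(\kappa+1)\gamma\tau-\gamma s\}.
$$

So the SLOPE of $\psi$ is at least $Rs-(R-1)(\kappa+1)\tau\ge s\{1-\kappa(R-1)\}$. It follows that $\kappa(R-1)\ge\delta$. $\square$

## B Proofs for the Minimax Bias

### B.1 Proof of Theorem 2

Write $B=B(\psi,F,\varepsilon)$. For part (i), let $B^*$ be the last expression in (5), let $f$ be the density of $F$, and put $q=q_F$. Define

$$
a_+(u)=q\Big(\frac u{1-\varepsilon}\Big)\ \text{ on }(0,1-\varepsilon),\qquad
a_-(u)=q\Big(\frac{u-\varepsilon}{1-\varepsilon}\Big)\ \text{ on }(\varepsilon,1).
$$

Symmetry gives $a_-(u)=-a_+(1-u)$. On $(\varepsilon,1-\varepsilon)$, let

$$
g(u)=a_+(u)-a_-(u)=a_+(u)+a_+(1-u)\ge0 .
$$

Then

$$
2B^*=L\int_\beta^{1-\beta}g(u)\,du+c\,g(1/2). \tag{8}
$$

*Step 1: The upper bound.* A contaminated c.d.f. $G$ satisfies $(1-\varepsilon)F\le G\le(1-\varepsilon)F+\varepsilon$. Therefore $a_-\le q_G\le a_+$ on $(\varepsilon,1-\varepsilon)$. Since $\psi_{L,1/2}(F)=0$, we get $B(\psi_{L,1/2},F,\varepsilon)\le B^*$.

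*Step 2: The shape of $g$.* The function $g$ is symmetric about $1/2$. We claim that it is nondecreasing on $[1/2,1-\varepsilon)$. The function $q$ is locally absolutely continuous, and its a.e. derivative $q'(y)=1/f\{q(y)\}$ is nondecreasing in $|y-1/2|$. For $u\ge1/2$, put $y_1=(1-u)/(1-\varepsilon)$ and $y_2=u/(1-\varepsilon)$. Then $y_2\ge y_1$ and $y_1+y_2>1$, so $|y_2-1/2|\ge|y_1-1/2|$. Hence, almost everywhere,

$$
(1-\varepsilon)g'(u)=q'(y_2)-q'(y_1)\ge0 .
$$

*Step 3: A least favorable pair.* Suppose $\varepsilon<\beta$, and let $d=g(\beta)=g(1-\beta)$. Define

$$
q_1(u)=\begin{cases}a_+(u),&u\le1-\beta,\\ a_-(u)+d,&u>1-\beta,\end{cases}
\qquad
q_2(u)=\begin{cases}a_+(u),&u\le\beta,\\ a_-(u)+d,&u>\beta.\end{cases}
$$

Both functions are continuous, nondecreasing and integrable. They are therefore the quantile functions of some $G_1,G_2\in\mathcal C$.

Let $x_1=a_+(1-\beta)$ and $x_2=a_+(\beta)$. The density of $G_i$ is $(1-\varepsilon)f(x)$ for $x<x_i$ and $(1-\varepsilon)f(x-d)$ for $x>x_i$. Since $x_1+x_2=d$, we have $x_2\le d/2\le x_1$. By symmetry and unimodality, $f(x-d)\ge f(x)$ for $x>x_1$, and $f(x)\ge f(x-d)$ for $x<x_2$.

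Thus the density of $G_1$ dominates $(1-\varepsilon)f$, and that of $G_2$ dominates $(1-\varepsilon)f(\cdot-d)$. So $G_1$ is an $\varepsilon$-contamination of $F$, and $G_2$ is one of $F+d$. Equivariance gives

$$
\psi(G_2)-\psi(G_1)\ge d-2B. \tag{9}
$$

*Step 4: The lower bound.* The difference $q_2-q_1$ equals $d-g$ on $[\beta,1-\beta]$ and vanishes elsewhere. By Step 2, it is nonnegative with maximum $d-g(1/2)$. From (4), (3) and (8),

$$
\psi(G_2)-\psi(G_1)\le L\int_\beta^{1-\beta}(d-g)+c\{d-g(1/2)\}=d-2B^* .
$$

Together with (9), this gives $B\ge B^*$. For $\varepsilon=\beta$, note that contamination neighborhoods grow with $\varepsilon$, and let $\varepsilon\uparrow\beta$ in $B^*$ by monotone convergence. By Theorem 1(ii), the lower bound applies to $\psi_{L,1/2}$ itself. With Step 1, this proves part (i).

*Step 5: Breakdown.* Let $\varepsilon>\beta$, $F\in\mathcal P$ and $d>0$. Now take the mixtures

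$$
\begin{aligned}
G_1&=(1-\varepsilon)F+\beta\,(F+d)+(\varepsilon-\beta)\Phi,\\
G_2&=\beta F+(1-\varepsilon)(F+d)+(\varepsilon-\beta)\Phi .
\end{aligned}
$$

Both have full support, so they lie in $\mathcal C$, and (9) holds again. We obtain $G_2$ from $G_1$ by moving mass $1-\varepsilon-\beta$ a distance $d$ to the right. Hence $\Delta=q_{G_2}-q_{G_1}$ satisfies $0\le\Delta\le d$ and $\int\Delta=(1-\varepsilon-\beta)d$. By (4) and (3),

$$
d-2B\le\{L(1-\varepsilon-\beta)+c\}\,d=d-L(\varepsilon-\beta)d .
$$

Letting $d\to\infty$ gives $B=\infty$. $\square$

### B.2 Proof of Corollary 1

For part (i), the bound is trivial if $R_\kappa(\psi)\ge\kappa$. Otherwise take $L=R_\kappa(\psi)$. Theorem 2(ii) gives $b\le\beta$. By (3), $L=\kappa/\{2\beta+\kappa(1-2\beta)\}$, which is strictly increasing in $\beta$. This proves the bound.

The inequalities $a_-\le q_G\le a_+$ in Step 1 hold for every $F$, so $T_b$ has breakdown point at least $b$. Also, $T_b=\psi_{L,\beta}$ for the budget with $\beta=b$. Theorem 1(ii) then gives equality. If $\kappa=\infty$ and $b=1/2$, both sides are infinite.

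For part (ii), part (i) shows that $T_\alpha$ is within the budget only if $\alpha\le\beta$. Place the contamination at a point tending to $+\infty$. If $\alpha<\varepsilon$, the bias is unbounded. Otherwise it tends to the average of $g/2$ over $[\alpha,1-\alpha]$. By Step 2, this is at least $\bar g/2$, where $\bar g$ is the average of $g$ over $[\beta,1-\beta]$. For $F=\Phi$, the inequality in Step 2 is strict when $u>1/2$, so $\bar g>g(1/2)$. Since $c>0$,

$$
\bar g>(1-c)\bar g+c\,g(1/2)=2B^* . \qquad\square
$$

## C Proof for the Minimax Variance

*Proof of Theorem 3.* On $(0,k_H)$, the function $-m$ is positive and decreasing, while $1-2p$ increases from zero. So $m/(1-2p)$ increases continuously and strictly from $-\infty$ to $0$. In part (ii) we have $k>k_H$ and hence $m(k)>0$. If also $\kappa<\infty$, then $c>0$, and (6) has a unique root.

We treat parts (ii) and (iii) together, with the following parameters.

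- In part (ii) with $\kappa<\infty$, take $k$ and $j$ as stated, $w_1=L$ and $w_2=c/\{1-2p(j)\}$.
- In part (ii) with $\kappa=\infty$, take $j=k$, $w_1=L$ and $w_2=0$.
- In part (iii), take $j=k=k_H$, $w_1=1/(1-2\beta_H)$ and $w_2=0$.

In each case, the claimed minimizer is

$$
\psi_0(G)=\int_0^1h\,q_G,\qquad h=w_1\mathbf 1_{[p(k),1-p(k)]}+w_2\mathbf 1_{[p(j),1-p(j)]} .
$$

It is within the budget by Theorem 1(ii), which in part (iii) is applied to the budget with $\beta=\beta_H$.

*Step 1: A least favorable distribution.* Put $r=(1-\varepsilon)\varphi(k)/p(k)$. Since $m(k)\ge0$, we have $r\le k$. Let $G_0$ have density

$$
f_0(x)=\begin{cases}(1-\varepsilon)\varphi(x),&|x|\le k,\\ (1-\varepsilon)\varphi(k)\,e^{-r(|x|-k)},&|x|>k.\end{cases}
$$

Each tail has mass $p(k)$. So $f_0$ integrates to one, and $1-G_0(x)=p(x)$ on $[0,k]$. Because $r\le k$, we have $f_0\ge(1-\varepsilon)\varphi$. Thus $G_0$ is a symmetric $\varepsilon$-contamination of $\Phi$. Write $[x]_k=\max\{-k,\min(x,k)\}$, and define

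$$
\xi(x)=w_1[x]_k+w_2[x]_j,\qquad V_0=\int\xi^2dG_0 .
$$

*Step 2: The maximum variance of $\psi_0$ is at most $V_0$.* Let $G$ be any symmetric $\varepsilon$-contamination of $\Phi$. Let $dG_t=(1+tS)dG$ and $M(u)=\int_0^uh$. Then

$$
\psi_0(G_t)-\psi_0(G)=-\int\big[M\{G_t(x)\}-M\{G(x)\}\big]dx .
$$

The function $M$ is Lipschitz. It is differentiable at $G(x)$ for all but finitely many $x$, because $G$ is strictly increasing. Moreover, $|G_t-G|\le|t|\,\|S\|_\infty\min(G,1-G)$, and this bound is integrable. By dominated convergence and Fubini's theorem, the derivative at $t=0$ is $\int\xi_GS\,dG$, where $\xi_G(y)=\int_0^yh\{G(x)\}dx$. The Cauchy–Schwarz inequality gives $V(\psi_0,G)\le\int\xi_G^2dG$.

The function $\xi_G$ is odd, and $\xi_{G_0}=\xi$. For $u\ge1/2$,

$$
\xi_G\{q_G(u)\}=w_1\,q_G\big(\min\{u,1-p(k)\}\big)+w_2\,q_G\big(\min\{u,1-p(j)\}\big).
$$

Symmetry of the contamination gives $G(x)\ge1-p(x)=G_0(x)$ on $[0,k]$. Hence $0\le q_G\le q_{G_0}$ on $[1/2,1-p(k)]$. It follows that $\int\xi_G^2dG\le V_0$.

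*Step 3: The displacement generated by $\xi$.* Define

$$
v(x)=\frac1{f_0(x)}\int_x^\infty\xi\,dG_0 .
$$

This function is even, positive and continuous. It equals $\xi(k)/r$ for $x\ge k$. For $0\le x\le k$, integration using $f_0'(x)=-xf_0(x)$ gives

$$
\{v(x)-w_1-w_2\}f_0(x)=A+w_2\int_0^x(y-j)_+f_0(y)\,dy,\qquad A=w_1m(k)+w_2m(j). \tag{10}
$$

In the first and third cases $A=0$, and in the second $A>0$. The right side of (10) is nonnegative and nondecreasing, while $f_0$ is decreasing. So $v$ is nondecreasing in $|x|$, with minimum $v(0)$ and maximum $v(k)$. In the first case, $v=v(0)$ on $[-j,j]$. In the third case, $v$ is constant.

Since $(vf_0)'=-\xi f_0$, integration by parts gives

$$
V_0=\int\xi'v\,dG_0=w_1\int_{-k}^kv\,dG_0+w_2\int_{-j}^jv\,dG_0 .
$$

In part (ii), this equals $L\int_{-k}^kv\,dG_0+c\,v(0)$. Using (3), and the fact that $v=v(k)$ outside $[-k,k]$, we obtain

$$
V_0=v(k)-L\int\{v(k)-v\}\,dG_0-c\,\{v(k)-v(0)\}. \tag{11}
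$$

In part (iii), $v\equiv V_0$, so (11) holds as well.

*Step 4: The lower bound.* For small $t>0$, let $dG_t=(1+t\xi)dG_0$. Then $G_t\in\mathcal C$ and $G_t(x)=G_0(x)-t\,v(x)f_0(x)$. Put $\Delta_t=q_{G_t}-q_{G_0}$. For $x=q_{G_0}(u)$, this gives

$$
\int_x^{x+\Delta_t(u)}\{1+t\xi(z)\}\frac{f_0(z)}{f_0(x)}\,dz=t\,v(x).
$$

The function $\log f_0$ is $k$-Lipschitz. So the integrand lies between $\{1-t\xi(k)\}e^{-k(z-x)}$ and $\{1+t\xi(k)\}e^{k(z-x)}$. As $v$ is bounded, we conclude that

$$
\Delta_t(u)=t\,v\{q_{G_0}(u)\}+O(t^2)\qquad\text{uniformly in }u .
$$

Let $\psi$ be any location estimand within the budget, and put $s_t=\sup\Delta_t$. Apply (4) to $G_t$ and $G_0+s_t$, whose quantile difference is $s_t-\Delta_t\ge0$. This yields

$$
\psi(G_t)-\psi(G_0)\ge s_t-L\int_0^1(s_t-\Delta_t)-c\,(s_t-\inf\Delta_t).
$$

By (11), the right side is $tV_0+O(t^2)$. Taking $S=\xi/\sqrt{V_0}$ shows that $V(\psi,G_0)\ge V_0$. With Step 2, this proves parts (ii) and (iii).

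*Step 5: Part (i).* Suppose $\beta\le\varepsilon/2$ and $R_\kappa(\psi)\le L$. For every $k>k_H$, $\psi$ also meets the larger budget whose trimming level is $p(k)$. Step 4 for that budget gives

$$
\bar V(\psi,\varepsilon)\ge V_0\ge2p(k)\,\xi(k)^2\ge\varepsilon k^2 .
$$

Let $k\to\infty$. $\square$

## D Proof for the Marginal Sensitivity Model

*Proof of Theorem 4.* The proofs of Theorems 2 and 3 use the budget only through Theorem 1. It therefore suffices to prove both parts of Theorem 1 for $R^{\rm MSM}$, with $c=0$.

*Step 1: Part (ii).* Let $F_x$ be the source c.d.f. of $O$ given $X=x$, and let $Q\in\mathcal Q(\gamma)$. Applying the density ratio bound to $\{O\le o\}$ and to its complement gives

$$
|Q(O\le o\mid x)-F_x(o)|\le(e^\gamma-1)\min\{F_x(o),1-F_x(o)\}.
$$

The integral of this minimum over $o$ is the mean absolute deviation of $F_x$ about its median. Since $W_1$ is also the $L^1$ distance between c.d.f.s, we get $W_1(Q_O,Q_O^0)\le(e^\gamma-1)D$. The estimand $\psi_{L,\alpha}=T_\beta$ is $L$-Lipschitz in $W_1$. Hence $R^{\rm MSM}(T_\beta)\le L$.

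*Step 2: Part (i).* Suppose $R^{\rm MSM}(\psi)\le L$. Let $F$, $G$ and $\Delta$ be as in Theorem 1(i). We may assume $\int\Delta>0$, since otherwise $F=G$. With $X$, $\mu_n$ and $s_n$ as in (7), consider the design

$$
O=\mu_n(X)+s_n(X)\,Y,
$$

where $Y$ is an independent Bernoulli$(\pi)$ variable and $0<\pi<1$. Call its outcome marginal $F_{n,\pi}$. For this design, $D=\min(\pi,1-\pi)\int\Delta$.

Replacing $\pi$ by $\pi+\eta$ gives a member of $\mathcal Q(\gamma)$ with $\gamma=|\eta|/\min(\pi,1-\pi)+o(|\eta|)$. Therefore

$$
\limsup_{\eta\to0}\frac{|\psi(F_{n,\pi+\eta})-\psi(F_{n,\pi})|}{|\eta|}\le L\int_0^1\Delta .
$$

By Lemma 1, $\psi(F_{n,1-1/n})-\psi(F_{n,1/n})\le L\int\Delta$ for $n\ge2$. As $n\to\infty$, these two distributions converge in $W_1$ to $G$ and $F$, respectively. Definition 1(ii) then gives (4) with $c=0$. $\square$
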